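# What Is It Worth to Know the Query? Privacy, Usefulness and Refutation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Aldà and Simon call a database access mechanism weakly useful if an analyst who knows a query $f$ can tell, from the output, whether the database consists of random positive or random negative instances of $f$. Without privacy, one record suffices for this. We ask how much the knowledge of $f$ is still worth under differential privacy, when the curator is trusted. As a yardstick we use the number $m$ of examples that a non-private observer, who does not know $f$, needs in order to tell the labels of $f$ from random ones. We prove the following results. First, a weakly useful $(\varepsilon,c/n)$-differentially private mechanism on $n$ records forces $m=O(n+\varepsilon n^{3/2})$. Second, for balanced classes, $O(m/\varepsilon)$ records suffice under pure privacy, even for estimating the fraction of positive instances to constant accuracy. Third, both bounds are optimal up to constant factors. The first result comes from a general theorem that turns every private mechanism into an identity test with $O(n+\varepsilon n^{3/2})$ samples. The known route via replicability has a near-quadratic overhead.

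**Keywords:** Refutation; Distribution Testing; Privacy

## 1. INTRODUCTION

In non-interactive data analysis, knowledge is split between two parties. The curator sees the database but does not know which query $f$ from a class $\mathcal F$ will be asked. The analyst knows $f$ but sees only what the curator has published. Aldà and Simon [1] isolated a minimal task for this pair, called weak usefulness: decide whether the records are random positive or random negative instances of $f$. They related the existence of a weakly useful randomized response scheme to margin complexity and SQ-learning. They also pointed out that their setting differs from learning in that $f$ is *known* to the analyst.

This paper asks what that knowledge is worth. In the absence of privacy its value is unbounded. The curator publishes a single record and the analyst evaluates $f$ on it. This works even for classes so complex that, without $f$, an enormous labeled sample looks like noise. One might hope that a trusted curator can preserve much of this advantage by publishing a private digest whose meaning is visible only to the holder of $f$.

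We show that the advantage is limited to a fixed polynomial, and we determine the polynomial. Let $m$ be the *refutation complexity* of $\mathcal F$, that is, the number of examples needed to distinguish the labels of an unknown $f\in\mathcal F$ from coin flips. For constant $\varepsilon$ and balanced classes, the optimal database size $n$ satisfies

$$\Omega(m^{2/3})\le n\le O(m),$$

and both ends are attained. The bounds contain no logarithmic factors and do not depend on the size of the universe or of the class. Thus refutation plays the role for a trusted curator that weak SQ-learning plays for randomized response.

The lower bound rests on a fact about differential privacy in general. Suppose that each of many distributions, *taken individually*, can be distinguished from a reference distribution on the basis of the same private release of $n$ records. Then all of them can be distinguished from it *by a single test* with $O(n^{3/2})$ samples, however many they are.

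## 2. DEFINITIONS, FACTS, AND MAIN RESULTS

All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. We write $\mathrm{SD}(P,Q)=\frac12\sum_x|P(x)-Q(x)|$ for the statistical difference of two distributions and $\rho(P,Q)=\sum_x\sqrt{P(x)Q(x)}$ for their *affinity*. The Frobenius norm of a matrix is denoted $\|\cdot\|_F$. The first of the following facts is standard, and the second is a variant of a bound in [17].

**Lemma 1.**

1. *If some test distinguishes $P$ from $Q$ with both error probabilities at most $\kappa$, then $\rho(P,Q)\le2\sqrt\kappa$.*
2. *If $\mathbb E_Q[W]=0$, then $\mathbb E_P[W]\le\sqrt{1-\rho(P,Q)^2}\,\big(\sqrt{\mathbb E_P[W^2]}+\sqrt{\mathbb E_Q[W^2]}\big)$.*

*Proof.* For the first part, split the sum that defines $\rho=\rho(P,Q)$ according to the outcome of the test, and apply Cauchy–Schwarz to each piece. For the second, write $\mathbb E_P[W]=\sum(\sqrt P-\rho\sqrt Q)\,W\,(\sqrt P+\rho\sqrt Q)$. Now apply Cauchy–Schwarz and the triangle inequality, and use $\sum(\sqrt P-\rho\sqrt Q)^2=1-\rho^2$. □

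Fix a distribution $P$. To *thin* a tuple with rate $\lambda\in[0,1]$ means to treat its entries independently, keeping each with probability $\lambda$ and otherwise replacing it by a fresh draw from $P$. The *noise operator* $\Gamma_\lambda$ maps a function $T$ on tuples to the expected value of $T$ after thinning. It is self-adjoint on $L_2(P^t)$, and $\Gamma_\lambda\Gamma_{\lambda'}=\Gamma_{\lambda\lambda'}$. The next result is due to Rota. Its short proof is recalled in Section A.

**Lemma 2 ([20]).** *For $T\ge0$, we have $\mathbb E_{P^t}[\sup_{0\le\lambda\le1}(\Gamma_\lambda T)^2]\le4\,\mathbb E_{P^t}[T^2]$.*

### 2.1 Private Data Analysis

Let $\mathcal X$ be a finite universe and $U$ the uniform distribution on it. A *query* is a non-constant function $f:\mathcal X\to\{-1,1\}$. It is *balanced* if $\mathbb E_U[f]=0$, and a class $\mathcal F$ of queries is balanced if all its members are. For $b=\pm1$, let $P_{f,b}$ be uniform on $f^{-1}(b)$. If $\omega n$ is an integer, the *random database* $X^n_{f,\omega}$ consists of $\omega n$ draws from $P_{f,1}$ and $(1-\omega)n$ draws from $P_{f,-1}$, all independent.

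A *mechanism* is a random map $\mathcal M:\mathcal X^n\to\mathcal R$. It is *$(\varepsilon,\delta)$-differentially private* if

$$\Pr[\mathcal M(D)\in S]\le e^\varepsilon\Pr[\mathcal M(D')\in S]+\delta$$

for all events $S$ and all $D,D'$ that differ in one entry. For $\delta=0$ we speak of $\varepsilon$-differential privacy [9]. Unless stated otherwise, $0<\varepsilon\le1$. We use the following known facts.

- Privacy is preserved by post-processing, and by running private mechanisms on disjoint blocks of the database.
- If changing one entry changes a function by at most $\Delta$ in $\ell_1$-norm (its *sensitivity*), then adding independent $\mathrm{Lap}(\Delta/\varepsilon)$ noise to each coordinate gives $\varepsilon$-differential privacy [9].
- Running an $\varepsilon_0$-differentially private mechanism on $t$ out of $n$ records, drawn without replacement, gives $\ln(1+(e^{\varepsilon_0}-1)t/n)$-differential privacy, for every $\varepsilon_0>0$ [2].

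The notions of [1] read as follows for a fixed database size.

**Definition 1.** *A mechanism $\mathcal M$ on $n$ records is* weakly useful *for $\mathcal F$ if there are (possibly random) maps $(Q_f)_{f\in\mathcal F}$ such that $\Pr[Q_f(\mathcal M(D))=b]\ge2/3$ for all $f\in\mathcal F$, $b=\pm1$ and $D\sim P_{f,b}^n$. It is* $(\alpha,\beta)$-accurate *if there are maps $Q_f$ such that $\Pr[|Q_f(\mathcal M(X^n_{f,\omega}))-\omega|>\alpha]\le\beta$ for all $f$ and $\omega$. We write $\mathrm{wu}_\varepsilon(\mathcal F)$ for the smallest $n$ that admits a weakly useful $\varepsilon$-differentially private mechanism.*

For a family $(\mathcal F_k)_{k\ge1}$, weak usefulness requires a database size polynomial in $k$. *Strong usefulness* requires $(\alpha,\beta)$-accuracy from a size polynomial in $k,1/\alpha,1/\beta$ onward.

We make two observations. First, $\mathrm{wu}_\varepsilon(\mathcal F)\ge(\ln2)/\varepsilon$, since exchanging all $n$ records changes probabilities by a factor of at most $e^{\varepsilon n}$. Second, a weakly useful mechanism may be assumed to have a finite range, since its output can be replaced by the vector of all answers in $\{-1,1\}^{\mathcal F}$.

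### 2.2 Prerequisites from Learning Theory

A *labeled example* for $f$ is a pair $(x,b)$, where $b\in\{-1,1\}$ is uniform and $x\sim P_{f,b}$. Its distribution is denoted $\Lambda_f$. For balanced $f$, this is the usual example $(x,f(x))$ with $x\sim U$. Let $\Lambda_0$ be uniform on $\mathcal X\times\{-1,1\}$. We use an information-theoretic, distribution-specific version of the refutation problem of [21, 13].

**Definition 2.** *The* refutation complexity *$\mathrm{ref}(\mathcal F)$ is the smallest $m$ for which some test outputs 0 with probability at least $2/3$ on $\Lambda_0^m$, and outputs 1 with probability at least $2/3$ on $\Lambda_f^m$ for every $f\in\mathcal F$.*

The test does not know $f$, and it is subject to no privacy constraint.

### 2.3 Outline of the Main Results

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. If a class $\mathcal F$ has a weakly useful $(\varepsilon,c/n)$-differentially private mechanism on $n$ records, then*

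$$\mathrm{ref}(\mathcal F)=O(n+\varepsilon n^{3/2}).$$

The proof is given in Section 3. The class need not be balanced. The order of $\delta$ is the largest possible, because publishing one random record is $(0,1/n)$-differentially private and weakly useful for every class.

The converse is proved in Sections 4 and 5.

**Theorem 2.** *Let $\mathcal F$ be balanced and $m=\mathrm{ref}(\mathcal F)$. Then $\mathrm{wu}_\varepsilon(\mathcal F)=O(m/\varepsilon)$. Moreover, for an absolute constant $C$ and all $0<\alpha,\beta\le1/2$, there is an $(\alpha,\beta)$-accurate $\varepsilon$-differentially private mechanism on $n$ records whenever*

$$n\ge C\,m\left(\frac1{\alpha^4}+\frac1{\alpha^3\varepsilon}\right)\ln\frac1\beta .$$

Hence every balanced class satisfies

$$\Omega\!\left(\min\left\{m,\left(\frac m\varepsilon\right)^{2/3}\right\}+\frac1\varepsilon\right)\le\mathrm{wu}_\varepsilon(\mathcal F)\le O\!\left(\frac m\varepsilon\right).\tag{1}$$

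In Section 6 we show that neither side can be improved for any $m$ and $\varepsilon$.

**Theorem 3.**

1. *For every $n\ge108/\varepsilon$, there is a balanced class with $\mathrm{wu}_\varepsilon(\mathcal F)\le n$ and $\mathrm{ref}(\mathcal F)=\Omega(n+\varepsilon n^{3/2})$.*
2. *For every $m\ge1$, there is a balanced class with $\mathrm{ref}(\mathcal F)=O(m)$ and $\mathrm{wu}_\varepsilon(\mathcal F)=\Omega(m/\varepsilon)$ for all $\varepsilon$.*

Theorems 1 and 2 also yield a dichotomy in the style of [1], with no assumption on the sizes of the classes or universes. For a balanced family and fixed $\varepsilon$, the following are equivalent:

- There is a weakly useful private mechanism.
- There is a strongly useful private mechanism.
- $\mathrm{ref}(\mathcal F_k)$ is polynomially bounded in $k$.

To obtain one mechanism for all $\alpha,\beta$, apply Theorem 2 with $\alpha=\beta=1/i$ for the largest integer $i$ that $n$ permits.

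### 2.4 Comparison to Prior Work

The results of [1], which extend a lower bound for parities in [9], concern randomized response schemes. For a trusted curator, Blum, Ligett and Roth [3] bound the database size in terms of the VC-dimension and $\log|\mathcal X|$. Their guarantee holds for all databases. For balanced classes, the refutation complexity is at most of the order of the VC-dimension (test for consistency), and it can be much smaller. Lower bounds by reconstruction [3] or fingerprinting [6] use databases designed for the attack. Theorem 1 applies to every class and uses only the two random databases of Definition 1.

The closest general result that we know is due to Bun et al. [5], building on [19]. They convert private algorithms into perfectly generalizing and replicable ones with a near-quadratic increase in sample size, and they prove that this increase is necessary. Comparing the output distribution of the converted algorithm with a reference leads to a test with roughly $n^2$ samples. Theorem 4 below shows that the correct exponent for testing is $3/2$. At this sample size, the output distribution itself need not have stabilized.

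Vadhan [21] and Kothari and Livni [13] relate refutation to learning through a hybrid argument. It gives a predictor with advantage $\Omega(1/m)$, and the learner obtained from it in [13] uses on the order of $m^3$ examples. Those reductions are computationally efficient, which ours is not. Ours loses only a constant factor, needs no labels, and is private. Edmonds, Nikolov and Pitassi [10] study refutation by algorithms that are themselves locally private.

Distinguishing $U$ from $P_{f,1}$ for an unknown $f$ is the truncation detection problem of [7]. Lemma 7 shows that, for balanced classes, it has the same sample complexity as refutation up to a constant factor. Identity testing against a class of bounded distinguishers is studied in [4].

Several of our tools are borrowed. The test in Section 3 is an inner product of two independent estimates, a classical device that also appears in [7]. Exposing the records one at a time to handle $\delta>0$ is in the spirit of [19]. The mechanism in Section 4 is an exponential mechanism [16] in the form of a posterior sample [8], with a least favorable prior in the sense of Le Cam [14]. The second example in Section 6 adapts Paninski's construction [18].

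## 3. PROOF OF THEOREM 1

We deduce Theorem 1 from a statement that does not mention queries. Let $\pi_P$ denote the distribution of $\mathcal M(D)$ for $D\sim P^n$.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $\mathcal M$ be an $(\varepsilon,c/n)$-differentially private mechanism on $n$ records with finite range. Then there is a test that draws $O(n+\varepsilon n^{3/2})$ samples from an unknown distribution $P$ and, with probability at least $9/10$,*

- *outputs 0 if $P=U$, and*
- *outputs 1 if $\mathrm{SD}(\pi_P,\pi_U)\ge1/6$.*

*The same holds with any reference distribution in place of $U$.*

Write $M(y|D)=\Pr[\mathcal M(D)=y]$. A *part* of $M$ is a function $B$ with $0\le B(y|D)\le M(y|D)$. Its *loss* under $P$ is

$$\ell_P(B)=1-\mathbb E_{D\sim P^n}\sum_yB(y|D).$$

Clearly $\ell_P(\min\{B,B'\})\le\ell_P(B)+\ell_P(B')$. The first lemma finds a large part of $M$ that reveals little about any small set of records. For $J\subseteq[n]$, let $D_J$ denote the entries of $D$ with indices in $J$.

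**Lemma 3.** *Let $\mathcal M$ be $(\varepsilon,\delta)$-differentially private, where $\varepsilon>0$ is arbitrary. For every $P$, there is a part $M_P$ with $\ell_P(M_P)\le2n\delta$ that vanishes whenever $\pi_P(y)=0$ and satisfies, for all $y$ and $J$,*

$$\mathbb E_{D\sim P^n}\Big[\big(\mathbb E[M_P(y|D)\mid D_J]\big)^2\Big]\le\pi_P(y)^2(\cosh\varepsilon)^{2|J|}.\tag{2}$$

*Proof.* We work on the supports of $P^n$ and $\pi_P$, and set $M_P=0$ elsewhere. For $D=(x_1,\dots,x_n)$, let

$$Z_i(y)=\mathbb E[M(y|D)\mid x_1,\dots,x_i].$$

Fix $y$ and put $\nu_i=Z_i/Z_{i-1}$, with $\nu_i=1$ if $Z_{i-1}=0$. Given $x_1,\dots,x_{i-1}$, this is a probability density in $x_i$ relative to $P$. The product $\nu=\prod_i\nu_i$ equals $M(y|D)/\pi_P(y)$. Let $\hat\nu_i$ be $\nu_i$ clipped to the interval $[e^{-\varepsilon},e^\varepsilon]$, and define

$$\nu_i^*=\frac{\hat\nu_i}{\mathbb E_{x_i}[\hat\nu_i]},\qquad\nu^*=\prod_i\nu^*_i,\qquad M_P(y|D)=\pi_P(y)\min\{\nu,\nu^*\}.$$

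The loss of $M_P$ is the $\pi_P$-average of the statistical difference between the distributions with densities $\nu$ and $\nu^*$. The statistical difference between $\nu_i$ and $\nu_i^*$ is at most

$$\tfrac12\big(\mathbb E_{x_i}|\nu_i-\hat\nu_i|+|1-\mathbb E_{x_i}\hat\nu_i|\big)\le\mathbb E_{x_i}|\nu_i-\hat\nu_i|.$$

Coupling the entries one at a time, we obtain

$$\ell_P(M_P)\le\sum_i\mathbb E\sum_yZ_{i-1}|\nu_i-\hat\nu_i|=\sum_i\mathbb E\sum_y\Big[(Z_i-e^\varepsilon Z_{i-1})_++(e^{-\varepsilon}Z_{i-1}-Z_i)_+\Big].$$

For fixed $x_1,\dots,x_i$, the functions $Z_i$ and $Z_{i-1}$ are the output distributions on two random databases that can be coupled to differ in entry $i$ only. By privacy, each of the two terms sums over $y$ to at most $\delta$. This proves the bound on the loss.

Given the preceding entries, $\nu_i^*$ takes values in an interval $[a,a']$ with $a'/a=e^{2\varepsilon}$. From $(a'-\nu_i^*)(\nu_i^*-a)\ge0$ we get

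$$\mathbb E_{x_i}[(\nu_i^*)^2]\le a+a'-aa'\le\frac{(a+a')^2}{4aa'}=\cosh^2\varepsilon .$$

Under the distribution with density $\nu^*$, the density of $x_i$ given only $D_{J\cap[i-1]}$ is a mixture of such densities. By convexity it obeys the same bound. The marginal density $\mathbb E[\nu^*\mid D_J]$ is the product of these conditional densities over $i\in J$. Integrating its square from the last index to the first gives at most $(\cosh\varepsilon)^{2|J|}$. Since $0\le M_P\le\pi_P\,\nu^*$, inequality (2) follows. □

Let $S$ be a table of records with $n$ rows and $r$ columns. Choosing one entry from each row gives $r^n$ databases. We write $B_S(y)$ for the average of $B(y|D)$ over all of them. The next lemma is the source of the exponent $3/2$: it shows that about $\varepsilon\sqrt n$ columns are enough.

**Lemma 4.** *Let $0\le B\le M_P$ and $w:\mathcal R\to[0,1]$. Let $S,S'$ be independent tables with i.i.d. entries from $P$, and put*

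$$K_w=\sum_{y:\,\pi_P(y)>0}w(y)\frac{B_S(y)B_{S'}(y)}{\pi_P(y)},\qquad V=\exp\!\left(\frac{n\sinh^2\varepsilon}{r^2}\right)-(1-\ell_P(B))^4 .$$

*Then $\mathrm{Var}[K_w]\le V+2\sqrt V$.*

*Proof.* Write $\pi=\pi_P$ and $\phi_y(D)=B(y|D)/\pi(y)$. Inner products of functions refer to $P^n$. We have $\mathbb E[\phi_y]\le1$ for all $y$, and $\sum_y\pi(y)\phi_y(D)\le1$ for all $D$. By Cauchy–Schwarz, every function $g$ satisfies

$$\sum_y\pi(y)\langle\phi_y,g\rangle^2\le\sum_y\pi(y)\langle\phi_y,g^2\rangle\le\mathbb E[g^2].\tag{3}$$

Let $J$ contain each index independently with probability $1/r^2$. Then (2) gives

$$\mathbb E[(\Gamma_{1/r}\phi_y)^2]=\langle\phi_y,\Gamma_{1/r^2}\phi_y\rangle=\mathbb E_J\,\mathbb E\big[(\mathbb E[\phi_y|D_J])^2\big]\le\left(1+\frac{\sinh^2\varepsilon}{r^2}\right)^n.\tag{4}$$

Consider the random vector $a=(B_S(y)/\sqrt{\pi(y)})_y$, with mean $\mu$, covariance matrix $\Sigma$ and second moment matrix $G=\Sigma+\mu\mu^\top$. Two databases chosen independently from $S$ use the same position in a given row with probability $1/r$. Therefore

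$$G_{y,y'}=\sqrt{\pi(y)\pi(y')}\,\langle\phi_y,\Gamma_{1/r}\phi_{y'}\rangle,$$

and

$$\|G\|_F^2\overset{(3)}\le\sum_{y'}\pi(y')\,\mathbb E[(\Gamma_{1/r}\phi_{y'})^2]\overset{(4)}\le\exp\!\left(\frac{n\sinh^2\varepsilon}{r^2}\right).$$

Since $\|\mu\|_2^2=\sum_y\pi(y)(\mathbb E\phi_y)^2$, we have

$$(1-\ell_P(B))^2\le\|\mu\|_2^2\le1.\tag{5}$$

As $\Sigma$ is positive semidefinite, $\|G\|_F^2\ge\|\Sigma\|_F^2+\|\mu\|_2^4$. Hence $\|\Sigma\|_F^2\le V$.

Finally, $K_w=a^\top Wa'$, where $W=\mathrm{diag}(w)$ and $a'$ is an independent copy of $a$. Thus

$$\mathrm{Var}[K_w]=\sum_{y,y'}w(y)w(y')\Sigma_{y,y'}^2+2\mu^\top W\Sigma W\mu\le V+2\sqrt V.\qquad\square$$

*Proof of Theorem 4.* Let $\zeta>0$ be a sufficiently small absolute constant. Put $c=\zeta/2$ and $r=\lceil\sqrt{n/\zeta}\,\sinh\varepsilon\rceil$. Then $\ell_P(M_P)\le\zeta$ for every $P$. The test has two steps.

1. Estimate $\ell_P(M_U)$ by an empirical average over $O(\zeta^{-2})$ independent databases, so that the error is at most $\zeta$ with probability $0.99$. If the estimate exceeds $2\zeta$, output 1.
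2. Otherwise draw two tables $S,S'$ and compute
$$K=\sum_{y:\,\pi_U(y)>0}\frac{(M_U)_S(y)\,(M_U)_{S'}(y)}{\pi_U(y)}.$$
Output 1 if $K>1+1/72$, and 0 otherwise.

The number of samples is $O(n)+2nr=O(n+\varepsilon n^{3/2})$.

Suppose first that $P=U$. Step 1 is passed with probability at least $0.99$. By (5) and Lemma 4, $\mathbb E[K]\le1$ and $\mathrm{Var}[K]=O(\sqrt\zeta)$. Chebyshev's inequality settles this case.

Suppose now that $\mathrm{SD}(\pi_P,\pi_U)\ge1/6$. If $\ell_P(M_U)>3\zeta$, then Step 1 outputs 1 with probability at least $0.99$. Otherwise, the part $B=\min\{M_U,M_P\}$ has $\ell_P(B)\le4\zeta$. We have no control over the variance of $K$ under $P$. But all terms of $K$ are non-negative, so

$$K\ge K':=\sum_{y:\,\pi_P(y)>0}\frac{B_S(y)B_{S'}(y)}{\max\{\pi_U(y),\pi_P(y)/2\}}.$$

Here $K'=2K_w$ for $w=\pi_P/\max\{2\pi_U,\pi_P\}$, and Lemma 4 gives $\mathrm{Var}[K']=O(\sqrt\zeta)$.

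It remains to bound the mean of $K'$. Let $\bar B(y)=\mathbb E_{P^n}[B(y|D)]\le\pi_P(y)$. Since $\bar B^2\ge\pi_P^2-2\pi_P(\pi_P-\bar B)$, we have (with $0/0=0$)

$$\mathbb E[K']\ge\sum_y\frac{\pi_P(y)^2}{\max\{\pi_U(y),\pi_P(y)/2\}}-16\zeta .$$

For all $p,u\ge0$, a check of the cases $p\le2u$ and $p>2u$ shows that

$$\frac{p^2}{\max\{u,p/2\}}\ge2p-u+\frac{(u-p)_+^2}{u}.$$

Summing over $y$ and applying Cauchy–Schwarz, we get

$$\mathbb E[K']\ge1+\mathrm{SD}(\pi_P,\pi_U)^2-16\zeta\ge1+\tfrac1{36}-16\zeta .$$

For small $\zeta$, Chebyshev's inequality gives $K\ge K'>1+1/72$ with probability at least $0.99$. The uniformity of $U$ was not used. □

We can now prove Theorem 1. Weak usefulness implies $\mathrm{SD}(\pi_{P_{f,1}},\pi_{P_{f,-1}})\ge1/3$ for every $f\in\mathcal F$. Hence $\mathrm{SD}(\pi_{P_{f,b}},\pi_U)\ge1/6$ for at least one $b$.

Let $m_0$ be the sample size in Theorem 4. The refuter draws $O(m_0)$ labeled examples, so that each label occurs at least $m_0$ times with probability $0.99$. It runs the test on $m_0$ instances of each label and outputs 1 if either run does. Its error probability is at most $0.21$ under $\Lambda_0$ and at most $0.11$ under each $\Lambda_f$. □

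## 4. PROOF OF THEOREM 2 FOR WEAK USEFULNESS

In this section and the next, $\mathcal F$ is balanced, $m=\mathrm{ref}(\mathcal F)$ and $\mathcal F^\pm=\{\pm f:f\in\mathcal F\}$. Thinning refers to $U$, and $\langle g,h\rangle=\mathbb E_U[gh]$.

For $h:\mathcal X\to[-1,1]$ with $\mathbb E_U[h]=0$, let $U_h$ be the distribution with density $1+h$ relative to $U$. Thus $P_{f,b}=U_{bf}$, and thinning with rate $\lambda$ turns $U_h$ into $U_{\lambda h}$. For a finitely supported prior $q$ on such functions, we put

$$L_h(x_1,\dots,x_t)=\prod_{i=1}^t(1+h(x_i)),\qquad L_q=\sum_hq(h)L_h .$$

A refuter relies on correct labels of both kinds. The curator has no labels, and must add noise as well. We first show that this costs only a constant factor.

**Lemma 5.** *Let $0<\eta\le1/2$ and $p=\lceil25/\eta^2\rceil$. For every prior $q$ on $\mathcal F^\pm$ and every $m'\ge1$,*

$$\rho\big(\mathbb E_{f\sim q}U_{\eta f}^{pm'},\,U^{pm'}\big)\le\rho\big(\mathbb E_{f\sim q}\Lambda_f^{m'},\,\Lambda_0^{m'}\big).$$

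*Proof.* Consider first $m'=1$, and call the left and right sides $\rho_0$ and $\rho_1$. Let $h=\mathbb E_q[f]$ and $s=\langle h,h\rangle$. If $s=0$, then $\rho_1=1$, so assume $s>0$.

The mixture $\mathbb E_q\Lambda_f$ has density $1+bh(x)$ relative to $\Lambda_0$. The function $1-\frac12(\sqrt{1+z}+\sqrt{1-z})$ is a power series in $z^2$ with non-negative coefficients and no constant term. On $[-1,1]$ it is therefore at most $(1-2^{-1/2})z^2$. Consequently

$$1-\rho_1^2\le2(1-\rho_1)\le(2-\sqrt2)s<0.6\,s .$$

Now let $W=\frac1{\eta p}\sum_{i=1}^ph(x_i)$. Under $U^p$, it has mean 0 and variance at most $s/25$. Under $U_{\eta f}^p$, it has mean $\langle f,h\rangle\in[-\sqrt s,\sqrt s]$ and variance at most $2s/25$. Under the mixture, it thus has mean $s$ and second moment at most $1.08\,s$. Lemma 1 yields

$$1-\rho_0^2\ge\frac s{(\sqrt{1.08}+0.2)^2}>0.6\,s .$$

Hence $\rho_0\le\rho_1$, for every prior.

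For general $m'$, consider $i$ labeled examples together with $j$ draws from $U_{\eta f}$, all for the same $f\sim q$. Let $L$ be their density relative to $\Lambda_0^i\times U^j$, and let $A(i,j)=\mathbb E[\sqrt L]$ be the corresponding affinity. When $L>0$, let $q'$ be the posterior of $f$ given these data. Appending further data multiplies $L$ by their density under the prior $q'$. Therefore

$$A(i,j+p)=\mathbb E[\sqrt L\,\rho_0(q')]\le\mathbb E[\sqrt L\,\rho_1(q')]=A(i+1,j).$$

Applying this $m'$ times gives $A(0,pm')\le A(m',0)$. □

The next lemma is the classical least favorable prior argument (cf. [14]).

**Lemma 6.** *Let $\mathcal H$ be a compact set of functions $\mathcal X\to[-1/2,1/2]$ with mean 0. Suppose that $\mathbb E_{U^t}[\sqrt{L_q}]\le a$ for every prior $q$ on $\mathcal H$. Then some prior $q$ satisfies*

$$\mathbb E_{U_h^t}\big[L_q^{-1/2}\big]\le a\quad\text{for all }h\in\mathcal H .$$

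*Proof.* The functions $L_q$ form a compact convex set of strictly positive vectors. Choose $q$ to maximize $\mathbb E_{U^t}[\sqrt{L_q}]$. The derivative in the direction $L_h-L_q$ is non-positive. This means $\mathbb E_{U^t}[L_h/\sqrt{L_q}]\le\mathbb E_{U^t}[\sqrt{L_q}]\le a$. □

We obtain a test that needs neither labels nor knowledge of the noise level. Put $\kappa=2^{-14}$.

**Lemma 7.** *For $0<\eta\le1/2$, there are $t=O(m/\eta^2)$ and a symmetric function $T:\mathcal X^t\to\{0,1\}$ such that*

$$\mathbb E_{U^t}[T]\le\kappa\quad\text{and}\quad\mathbb E_{U_{\theta f}^t}[T]\ge1-\kappa\quad\text{for all }f\in\mathcal F,\ \eta\le|\theta|\le1 .$$

*Proof.* Let $a=\kappa/16$. Amplify the refuter by majority vote, run it on both the given and the flipped labels, and output 1 if either run does. This gives a refuter for $\mathcal F^\pm$ with $m'=O(m)$ examples and error probabilities at most $a^2/4$.

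By Lemmas 1 and 5, the hypothesis of Lemma 6 holds for $\mathcal H=\{\eta f:f\in\mathcal F^\pm\}$ and $t=pm'$. Take the resulting prior $q$, and let $T_0$ be the indicator of $L_q\ge1$. By Markov's inequality, $\mathbb E_{U^t}[T_0]\le a$ and $\mathbb E_{U_h^t}[1-T_0]\le a$ for all $h\in\mathcal H$.

Let $T$ be the indicator of $\sup_\lambda\Gamma_\lambda T_0\ge1/2$. It is symmetric because $L_q$ is. Lemma 2 gives $\mathbb E_{U^t}[T]\le16a=\kappa$. If $|\theta|\ge\eta$, thinning with rate $\lambda=\eta/|\theta|$ turns $U_{\theta f}$ into $U_{\pm\eta f}$. Under $U_{\theta f}^t$ we thus have $\mathbb E[1-\Gamma_\lambda T_0]\le a$, and so $\Pr[T=0]\le2a$. □

This test notices that $\theta\ne0$ but does not give the sign of $\theta$. Finding the sign is where the analyst uses her knowledge of $f$.

**Lemma 8.** *Let $\eta$ and $t$ be as in Lemma 7. There is an $\varepsilon$-differentially private mechanism on $\lceil8t/\varepsilon\rceil$ records whose output is a function $g:\mathcal X\to\mathbb R$ with the following properties. If the records are i.i.d. from $U_{\theta f}$, where $f\in\mathcal F$ and $|\theta|\le1/2$, then*

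1. *$\Pr[\theta\langle g,f\rangle<0]\le1/16$, and*
2. *$\Pr[\theta\langle g,f\rangle>0]\ge7/8$, provided that $|\theta|\ge\eta$.*

*Proof.* Let $\mathcal H=\{\theta f:f\in\mathcal F,\ \eta\le|\theta|\le1/2\}$. By Lemmas 7 and 1, we may apply Lemma 6 with $a=2\sqrt\kappa=1/64$. Let $q$ be the resulting prior. On input $D\in\mathcal X^t$, output

$$g\in\mathcal H\ \text{ with probability }\ \frac{q(g)L_g(D)}{16+L_q(D)},\qquad g=0\ \text{ with probability }\ \frac{16}{16+L_q(D)} .$$

Changing one record changes each numerator and the denominator by a factor of at most 3. This map is therefore $(\ln9)$-differentially private. We run it on $t$ random records out of $\lceil8t/\varepsilon\rceil$, which gives $\varepsilon$-differential privacy and keeps the input i.i.d.

For $D\sim U_{\theta f}^t$, we have $\mathbb E[L_g(D)]=(1+\theta\langle g,f\rangle)^t$. This is at most 1 whenever $\theta\langle g,f\rangle\le0$. Hence

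$$\Pr[g\ne0\text{ and }\theta\langle g,f\rangle\le0]\le\frac1{16}\sum_{g:\,\theta\langle g,f\rangle\le0}q(g)\,\mathbb E[L_g(D)]\le\frac1{16}.$$

If $|\theta|\ge\eta$, then $\theta f\in\mathcal H$. Since $16/(16+L_q)\le4/\sqrt{L_q}$, we get $\Pr[g=0]\le4a=1/16$. Both claims follow. □

The first assertion of Theorem 2 is now immediate. Take $\eta=1/2$, so that $t=O(m)$. The curator thins the database with rate $1/2$, which turns $P_{f,b}$ into $U_{bf/2}$, and applies Lemma 8. The analyst outputs the sign of $\langle g,f\rangle$.

## 5. PROOF OF THEOREM 2

To estimate $\omega$, we need two more ingredients. The first removes the constraint that $X^n_{f,\omega}$ has exactly $\omega n$ positive entries. Its proof is in Section B.

**Lemma 9.** *Permute $X^n_{f,\omega}$ at random and keep the first $\lfloor n/2\rfloor$ entries. Every event is at most three times as likely for this tuple as for $\lfloor n/2\rfloor$ independent draws from $U_{(2\omega-1)f}$.*

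The second is a single number from which the analyst can read off $|\theta|$ once she knows the sign. It measures, on a logarithmic scale, how far the data can be thinned before the test $T$ stops reacting.

**Lemma 10.** *Let $\eta,t,T$ be as in Lemma 7, and let $N\ge t$. There are a function $\hat\Psi:\mathcal X^N\to\mathbb R$ of sensitivity at most $t/N$ and continuous functions $\Psi_f:[-1/2,1/2]\to\mathbb R$, $f\in\mathcal F$, such that*

1. *$\mathbb E\,|\hat\Psi(D)-\Psi_f(\theta)|\le\sqrt{t/N}$ for $D\sim U_{\theta f}^N$, and*
2. *$|\Psi_f(\theta)-\Psi_f(\theta')|\ge|\theta-\theta'|-\eta$ whenever $\theta\theta'\ge0$.*

*Proof.* The function $\psi(\theta)=\mathbb E_{U_{\theta f}^t}[T]$ is a polynomial. With $\sigma$ denoting the sign of $\theta$, define

$$\Psi_f(\theta)=\int_0^1|\psi(\lambda\theta)-\psi(0)|\,\frac{d\lambda}\lambda=\int_0^{|\theta|}\frac{|\psi(\sigma u)-\psi(0)|}u\,du .$$

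The last integrand is non-negative. For $\eta\le u\le1/2$, it is at least $(1-2\kappa)/u\ge1$. This proves the second claim.

For $0\le j\le t$, let $T_j(x_1,\dots,x_j)$ be the expectation of $T$ when the remaining $t-j$ arguments are drawn from $U$. Let $\tau_j=\mathbb E_{U_{\theta f}^j}[T_j]$ and $w_j(\lambda)=\binom tj\lambda^j(1-\lambda)^{t-j}$. The number $\tau_0=\psi(0)$ depends on neither $f$ nor $\theta$. The symmetry of $T$ and the Beta integral give, respectively,

$$\psi(\lambda\theta)-\psi(0)=\sum_{j=1}^tw_j(\lambda)(\tau_j-\tau_0)\qquad\text{and}\qquad\int_0^1w_j(\lambda)\frac{d\lambda}\lambda=\frac1j\quad(j\ge1).\tag{6}$$

Let $\hat\tau_j$ be the average of $T_j$ over all $j$-element subsets of the $N$ records, and put

$$\hat\Psi(D)=\int_0^1\Big|\sum_{j=1}^tw_j(\lambda)(\hat\tau_j-\tau_0)\Big|\,\frac{d\lambda}\lambda .$$

The sensitivity of $\hat\tau_j$ is at most $j/N$. By (6), that of $\hat\Psi$ is at most $\sum_j\frac1j\cdot\frac jN=t/N$.

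The U-statistic $\hat\tau_j$ has mean $\tau_j$. By Hoeffding's variance bound [11], $\mathrm{Var}[\hat\tau_j]\le\frac jN\mathrm{Var}[T_j]\le\frac j{4N}$. Using (6) once more,

$$\mathbb E\,|\hat\Psi-\Psi_f(\theta)|\le\sum_{j=1}^t\frac1j\sqrt{\frac j{4N}}\le\sqrt{\frac tN}.\qquad\square$$

We now assemble the mechanism. Put

$$\eta=\frac\alpha2,\qquad N=\left\lceil\frac{1024\,t}{\eta^2}+\frac{32\,t}{\eta\varepsilon}\right\rceil,$$

and let $k$ be a sufficiently large integer of order $\ln(1/\beta)$. The curator permutes the database at random, keeps the first half, and thins it with rate $1/2$. From $2k$ disjoint blocks of the result, she publishes:

- $k$ outputs $g_1,\dots,g_k$ of the mechanism from Lemma 8;
- the median $Y$ of $k$ values $\hat\Psi+\mathrm{Lap}(t/(N\varepsilon))$.

For fixed coins, the preprocessing maps neighboring databases to neighboring or equal ones. The mechanism is therefore $\varepsilon$-differentially private. It needs $O(k(N+t/\varepsilon))$ records, which is the bound in Theorem 2 because $t=O(m/\alpha^2)$.

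The analyst proceeds as follows.

1. If more than half of the numbers $\langle g_i,f\rangle$ are positive, let $I=[0,1/2]$. If more than half are negative, let $I=[-1/2,0]$. Otherwise let $I=\{0\}$.
2. Choose $\hat\theta\in I$ to minimize $|\Psi_f(\hat\theta)-Y|$, and output $\hat\omega=\hat\theta+1/2$.

By Lemma 9, it suffices to bound the failure probability by $\beta/3$ when the thinned records are i.i.d. from $U_{\theta f}$ with $\theta=\omega-1/2$. Each noisy value of $\hat\Psi$ deviates from $\Psi_f(\theta)$ by at most $\eta/16$ in expectation, and so by more than $\eta/2$ with probability at most $1/8$. By Lemma 8 and Hoeffding's inequality, both of the following hold with probability at least $1-\beta/3$:

- $|Y-\Psi_f(\theta)|\le\eta/2$.
- Either $\theta\in I$, or else $I=\{0\}$ and $|\theta|<\eta$.

If $\theta\in I$, then $|\Psi_f(\hat\theta)-\Psi_f(\theta)|\le\eta$, and Lemma 10 gives $|\hat\theta-\theta|\le2\eta=\alpha$. In the other case $|\hat\theta-\theta|<\eta$. This completes the proof of Theorem 2. □

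## 6. CLASSES THAT ATTAIN THE BOUNDS

The first two examples prove part 1 of Theorem 3, for $\varepsilon^2n<1$ and $\varepsilon^2n\ge1$ respectively. In both, $n\ge108/\varepsilon$. The third example proves part 2. To show that $\mathrm{ref}(\mathcal F)>m$, it suffices to find a prior with $\mathrm{SD}(\mathbb E_f\Lambda_f^m,\Lambda_0^m)<1/3$.

**Parities.** Let $\mathcal F$ consist of the non-constant parities on $\{0,1\}^k$, where $k=\lfloor n/16\rfloor\ge6$. A sample of $k-3$ random instances is linearly independent with probability at least $7/8$. In that case, a uniformly random parity labels it uniformly. Excluding the constant parity changes the statistical difference by at most $2^{-k}$. Hence $\mathrm{ref}(\mathcal F)>k-3=\Omega(n)$.

The curator computes the maximum, over $g\in\mathcal F$, of the fraction of records with $g(x)=1$, and adds $\mathrm{Lap}(1/(\varepsilon n))$. On a positive database for $f$, the maximum is 1. On a negative one, $f$ contributes 0 and every other $g$ is unbiased. The maximum is then at most $3/4$, except with probability $2^ke^{-n/8}$. A comparison with $7/8$ errs with probability at most $2^ke^{-n/8}+e^{-\varepsilon n/8}<1/3$. Thus $\mathrm{wu}_\varepsilon(\mathcal F)\le n$.

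**Hidden Biases.** Let $d=\lfloor\varepsilon^2n\rfloor\ge1$ and $s=\sqrt{27/n}\le1/2$. For a large integer $N$, let $\mathcal X=[d]\times[N]\times\{-1,1\}$. The class consists of the balanced functions

$$f_{v,z}(j,l,\sigma)=v_jz_l\sigma,\qquad v\in\{-1,1\}^d,\quad z\in\{-1,1\}^N,\quad\bar z:=\frac1N\sum_lz_l\ge s .$$

For each $j$, the curator sums $\sigma$ over the records with first coordinate $j$, adds $\mathrm{Lap}(2/\varepsilon)$, and publishes the result $Y_j$. This is $\varepsilon$-differentially private. Under $P_{f_{v,z},b}^n$, the statistic $\sum_jv_jY_j$ has mean $bn\bar z$ and variance at most $n+8d/\varepsilon^2\le9n$. By Chebyshev's inequality, its sign differs from $b$ with probability at most $9/(ns^2)=1/3$. Thus $\mathrm{wu}_\varepsilon(\mathcal F)\le n$.

For the lower bound, let $m\le\sqrt d/(8s^2)$. Draw $v$ uniformly, and draw the $z_l$ independently with mean $2s$, conditioned on $\bar z\ge s$. As $N\to\infty$, the conditioning event has probability tending to 1. So does the event that $m$ examples have distinct coordinates $l$. Up to a statistical difference of $o(1)$, the labeled sample therefore has the density

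$$L=\mathbb E_v\prod_{i=1}^m(1+2s\,b_i\sigma_iv_{j_i})$$

relative to $\Lambda_0^m$. With $v'$ an independent copy of $v$,

$$\mathbb E_{\Lambda_0^m}[L^2]=\mathbb E_{v,v'}\Big(1+\frac{4s^2}d\sum_jv_jv_j'\Big)^m\le\cosh^d\!\Big(\frac{4ms^2}d\Big)\le\exp\!\Big(\frac{8m^2s^4}d\Big)\le e^{1/8}.$$

The statistical difference from $\Lambda_0^m$ is at most $\frac12\sqrt{e^{1/8}-1}+o(1)$, which is below $1/3$ for large $N$. Hence

$$\mathrm{ref}(\mathcal F)>\frac{n\sqrt d}{216}=\Omega(\varepsilon n^{3/2}).$$

So a noisy histogram with about $\varepsilon^2n$ cells is already an extremal mechanism for Theorems 1 and 4.

**Sign Patterns.** Let $d=m^2$ and $\mathcal X=[d]\times\{-1,1\}$. The class consists of the functions $f_v(j,\sigma)=v_j\sigma$ for $v\in\{-1,1\}^d$.

The refuter outputs 0 if two examples have the same $j$ but different values of $b\sigma$, and 1 otherwise. Such a conflict never occurs under $\Lambda_{f_v}$. Under $\Lambda_0$, a group of $2m+1$ examples contains one with probability at least $(1-e^{-2})/2>0.4$. Three groups suffice, so $\mathrm{ref}(\mathcal F)=O(m)$.

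Let $\mathcal M$ be weakly useful and $\varepsilon$-differentially private on $n$ records, and let $\pi_v$ be its output distribution on $P_{f_v,1}^n$. We use an argument from [12]. Flipping one coordinate of $v$ moves $P_{f_v,1}$ by $1/d$ in statistical difference. As a function of one record, the probability of an output varies by a factor of at most $e^\varepsilon$. Changing the distribution of that record therefore multiplies this probability by at most $1+(e^\varepsilon-1)/d$.

Doing so for all $n$ records shows that $v\mapsto\pi_v$ is $\varepsilon'$-differentially private as a mechanism on $\{-1,1\}^d$, with $\varepsilon'=2\varepsilon n/d$. Let $\bar\pi=\mathbb E_v[\pi_v]$ for uniform $v$. Lemma 3, with $\delta=0$ and $J=[d]$, gives

$$\mathbb E_v\sum_y\frac{\pi_v(y)^2}{\bar\pi(y)}\le(\cosh\varepsilon')^{2d}\le e^{4\varepsilon^2n^2/d}.$$

Since $P_{f_v,-1}=P_{f_{-v},1}$, we conclude that

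$$\frac13\le\mathbb E_v\,\mathrm{SD}(\pi_v,\pi_{-v})\le2\,\mathbb E_v\,\mathrm{SD}(\pi_v,\bar\pi)\le\sqrt{e^{4\varepsilon^2n^2/d}-1}.$$

Hence $n=\Omega(\sqrt d/\varepsilon)=\Omega(m/\varepsilon)$. This completes the proof of Theorem 3. □

We close the section with an application of Theorem 2.

**Polynomial Threshold Functions.** Let $\mathcal F$ be the class of balanced degree-$d$ polynomial threshold functions on $\{-1,1\}^k$, for constant $d$. De et al. [7] distinguish $U$ from $P_{f,1}$, for an unknown such $f$, with $O_d(k^{d/2})$ samples. Running their test on the positive examples gives $\mathrm{ref}(\mathcal F)=O_d(k^{d/2})$. By Theorem 2, $O_d(k^{d/2}/\varepsilon)$ records suffice for constant accuracy under pure privacy. By comparison, degree-$d$ threshold functions have VC-dimension $\Theta_d(k^d)$.

## 7. EFFICIENCY ISSUES

Our reductions concern sample size only. The test of Theorem 4 sums over the range of the mechanism and over exponentially many databases. The mechanism of Theorem 2 needs a least favorable prior and a sample from the corresponding posterior. We do not claim that either can be implemented efficiently.

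Restricting the mechanisms to efficient ones would not improve the exponent in Theorem 1, since the histogram mechanism of Section 6 and its decoder are efficient.

## 8. CONCLUSIONS

We asked how much an analyst gains from knowing the query when all she sees is a differentially private release. For constant $\varepsilon$, this knowledge reduces the required number of records from the refutation complexity $m$ to no less than order $m^{2/3}$, and some classes realize this saving. For balanced classes, order $m$ records are always enough, and (1) gives the exact range for every $\varepsilon\le1$. As a consequence, weak and strong usefulness are equivalent for balanced families when the curator is trusted.

Three questions remain open. The first is whether the upper bound $O(m/\varepsilon)$ extends to unbalanced classes. The second is the optimal dependence on $\alpha$ in Theorem 2, which we have not tried to determine. The third is whether Theorem 4 keeps its exponent when the reference distribution is also accessible only through samples.

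## APPENDIX

### A. PROOF OF LEMMA 2

By continuity in $\lambda$, it suffices to consider finitely many rates $1=\lambda_0>\lambda_1>\dots>\lambda_s>0$. Draw $D_0\sim P^t$, and obtain $D_j$ by thinning $D_{j-1}$ with rate $\sqrt{\lambda_j/\lambda_{j-1}}$. By the Markov property and the reversibility of thinning,

$$Y_j:=\mathbb E[T(D_0)\mid D_j,\dots,D_s]=(\Gamma_{\sqrt{\lambda_j}}T)(D_j).$$

The sequence $Y_s,\dots,Y_0$ is a martingale, so Doob's inequality gives $\mathbb E[\max_jY_j^2]\le4\,\mathbb E[T^2]$. Moreover,

$$(\Gamma_{\lambda_j}T)(D_0)=\mathbb E[Y_j\mid D_0]\le\mathbb E[\max_iY_i\mid D_0]\quad\text{for every }j.$$

Jensen's inequality finishes the proof. □

### B. PROOF OF LEMMA 9

For $\omega\in\{0,1\}$, the two distributions coincide. Otherwise put $v=\omega(1-\omega)$ and $n'=\lceil n/2\rceil$. The permuted database is an i.i.d. sample from $U_{(2\omega-1)f}$, conditioned on having exactly $\omega n$ positive entries. For a prefix of length $\lfloor n/2\rfloor$ with $j$ positive entries, the ratio of the two probabilities is therefore

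$$\frac{\Pr[\mathrm{Bin}(n',\omega)=\omega n-j]}{\Pr[\mathrm{Bin}(n,\omega)=\omega n]}.$$

The denominator is at least $1/\sqrt{8nv}$, by the standard lower bound on binomial coefficients [15, Chapter 10, Lemma 7]. For $|u|\le\pi$, we have

$$|1-\omega+\omega e^{iu}|^2=1-4v\sin^2(u/2)\le e^{-4vu^2/\pi^2}.$$

By Fourier inversion, the numerator is at most

$$\frac1{2\pi}\int_{-\infty}^{\infty}e^{-2n'vu^2/\pi^2}\,du=\sqrt{\frac\pi{8n'v}} .$$

The ratio is thus at most $\sqrt{2\pi}<3$. □
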